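# Minimum-time consensus of high-order multi-agent systems with several inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many steps high-order agents with several inputs need to reach exact consensus. Each agent consists of $m$ integrator chains of total order $n$ and largest order $\mu$. The undirected network has $l$ distinct nonzero Laplacian eigenvalues. Controlling the chains separately takes $\mu l$ steps. It is shown that the true minimum is
$$\max\{\lceil nl/m\rceil,\ l+\mu-1\},$$
so that for $l\ge m$ the time is set by the average order of the chains. The lower bound holds for linear protocols with arbitrary memory, and memoryless time-varying gains attain it. The formula extends to generic linear agents and, for even $m$, to every directed graph with a spanning tree. For all controllable agents with an invertible system matrix, it holds up to a constant independent of the network.

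## I. Introduction

On a known network, time-varying gains can bring agents to exact agreement in finitely many steps. For first-order agents, the reciprocals of the $l$ distinct nonzero Laplacian eigenvalues serve as gains [1], [2], and $l$ steps is the minimum for a gain common to all agents [3, Corollary 1]. Hendrickx et al. [4] studied the minimum time when each edge weight may be redesigned at each step.

For high-order multi-agent systems (MASs), Dai, Yi and Chai [5] showed that single-input integrator chains of order $n$ reach consensus in $nl$ steps. Their protocol applies a deadbeat gain to one eigenvalue after another, and it is the closest earlier result. Tuna [6] obtained deadbeat synchronization under a deadbeat interconnection. Hu et al. [7], extending Sundaram and Hadjicostis [8], minimized the data that an agent needs to *predict* the consensus trajectory, which differs from steering the states onto it.

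A vehicle usually has several axes, and their orders may differ. For example, a quadrotor linearized at hover has chains of orders $4,4,2,2$. If the design of [5] is applied to each axis, the low-order axes finish early and their inputs then stay idle. Can those inputs speed up the other axes, to which they have no physical connection?

This paper shows that they can, and by exactly how much. Its contributions are the following.

(i) Every linear protocol common to the agents that preserves their free motion, with or without memory, needs at least $\max\{\lceil nl/m\rceil,\,l+\mu-1\}$ steps. In particular, the time $nl$ in [5] is optimal for one input.

(ii) Memoryless gains attain this bound for all integrator chains and for generic linear agents. Thus adding an axis, which must itself reach consensus, can shorten the consensus time.

(iii) For arbitrary controllable agents with an invertible system matrix, the minimum time is $nl/m+O(1)$. An example shows that the exact formula does not hold in this generality.

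Section II sets up the problem. Section III proves the lower bound, and Section IV constructs the protocols. Section V contains examples, and Section VI closes the paper.

**Notations:** $\operatorname{Im}B$ is the range of $B$, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the all-ones vector. Transposition is written $\top$, so $A^T$ is a power of $A$.

## II. Preliminaries

### A. Graph Theory

The network is a weighted directed graph on $N\ge2$ nodes with a spanning tree, weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. Zero is then a simple eigenvalue of $\mathcal L$, with eigenvector $\mathbf 1$. Write the minimal polynomial of $\mathcal L$, up to a constant factor, as
$$\lambda\,p(\lambda),\qquad p(0)=1,\qquad l=\deg p .$$
For a connected undirected graph, $p$ has simple real roots and $l$ is the number of distinct nonzero eigenvalues.

### B. Problem Formulation

The agents obey
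$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad i=1,\dots,N. \tag{1}$$
Throughout, $A\in\mathbb R^{n\times n}$ is invertible, $B\in\mathbb R^{n\times m}$ has rank $m$, and $(A,B)$ is controllable. Put
$$\mathcal B_t=A^{t-1}\operatorname{Im}B,\qquad \rho_j=\dim(\mathcal B_1+\dots+\mathcal B_j).$$
The increments $\rho_{j+1}-\rho_j$ are nonincreasing. The controllability index $\mu$ is the least $j$ with $\rho_j=n$.

The main case is that of *integrator chains* of orders $n_1,\dots,n_m$. Here $(A,B)$ is the direct sum of $m$ agents of the type in [5],
$$x^{(s)}(k+1)=x^{(s)}(k)+\tau x^{(s+1)}(k),\qquad s=1,\dots,n_j,$$
where $x^{(n_j+1)}$ is the $j$-th input and $\tau>0$. Then $n=\sum n_j$ and $\mu=\max n_j$.

With $y_i=\sum_j a_{ij}(x_j-x_i)$, the protocol to be designed is
$$u_i(k)=K(k)y_i(k),\qquad K(k)\in\mathbb R^{m\times n}. \tag{2}$$
The lower bound will hold for the larger class
$$u_i(k)=\sum_{s=0}^k\big[K(k,s)y_i(s)+F(k,s)x_i(s)\big]. \tag{3}$$
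In (3), agents that start in agreement are required to receive zero input. This excludes the trivial solution in which each agent drives itself to the origin.

**Definition 1.** A protocol reaches consensus at step $T$ if $x_1(k)=\dots=x_N(k)$ for all $k\ge T$ and all initial states. The least such $T$ over the protocols (2) is denoted by $T^*$.

Under (2), agreement persists once it is reached. The common state is $A^k\sum_j\omega_jx_j(0)$, where $\omega^\top\mathcal L=0$ and $\omega^\top\mathbf 1=1$.

Two assumptions are used for the upper bounds only.

**Assumption 1.** All eigenvalues of $\mathcal L$ are real, or $m$ is even.

**Assumption 2.** $\dim\sum_{t\in S}\mathcal B_t\ge\rho_{|S|}$ for every finite nonempty set $S$ of positive integers.

**Remark 1.** Undirected graphs satisfy Assumption 1, and integrator chains satisfy Assumption 2. Indeed, for one chain,
$$A^tB=\sum_{s<n_j}\binom ts(A-I)^sB.$$
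The vectors $(A-I)^sB$ form a basis, and $\binom ts$ has degree $s$ in $t$. By Vandermonde's determinant, any $n_j$ of the vectors $A^tB$ are independent. For $m$ chains, therefore,
$$\dim\sum_{t\in S}\mathcal B_t=\sum_j\min\{n_j,|S|\}=\rho_{|S|}.$$

## III. A lower bound on the consensus time

This section turns consensus into a divisibility condition and then compares degrees.

Substitute $y=-\lambda x$ in (1) and (3), and drop the agent index. The resulting system has the solution $x(k)=\Phi_k(\lambda)x(0)$, where $\Phi_k$ is a polynomial matrix of degree at most $k$ and $\Phi_k(0)=A^k$. For protocol (2),
$$\Phi_T(\lambda)=(A-\lambda BK(T-1))\cdots(A-\lambda BK(0)). \tag{4}$$

**Lemma 1.** The agents agree at step $T$ for all initial states if and only if $p$ divides every entry of $\Phi_T$.

*Proof.* If $\Phi_T=\sum_s\lambda^s\Phi_{T,s}$, the transition matrix of the network is $\sum_s\mathcal L^s\otimes\Phi_{T,s}$. Agreement thus means that $\varphi(\mathcal L)$ has range in $\mathbb R\mathbf 1=\ker\mathcal L$ for every entry $\varphi$ of $\Phi_T$. This is equivalent to $\mathcal L\varphi(\mathcal L)=0$, that is, to $p\mid\varphi$. ∎

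**Theorem 1.** If a protocol (3) reaches consensus at step $T$, then
$$T\ge\max\{\lceil nl/m\rceil,\ l+\mu-1\}.$$

*Proof.* Stack the vectors $\sum_sK(k,s)x(s)$, $0\le k<T$, into $\zeta\in\mathbb R^{mT}$. Regard $-\lambda\zeta$ as an external input. By linearity and causality,
$$\zeta=Px(0)-\lambda\Gamma\zeta,\qquad x(T)=A^Tx(0)-\lambda Q\zeta,$$
where $P,Q,\Gamma$ are constant and $\Gamma$ is strictly block lower triangular. Since $\det(I+\lambda\Gamma)=1$, the Schur complement formula gives
$$\det\Phi_T(\lambda)=\det\begin{bmatrix}I+\lambda\Gamma&P\\ \lambda Q&A^T\end{bmatrix}.$$
Only $mT$ columns contain $\lambda$, so this polynomial has degree at most $mT$. It is nonzero at $\lambda=0$, and by Lemma 1 it is divisible by $p^n$. Hence $nl\le mT$.

Next take a row $w\ne0$ with $wA^jB=0$ for $0\le j\le\mu-2$. Then
$$wx(T)=wA^Tx(0)+\sum_{0\le k\le T-\mu}wA^{T-1-k}Bu(k).$$
The input $u(k)$ has degree at most $k+1$ in $\lambda$, so $w\Phi_T$ has degree at most $\max\{0,T-\mu+1\}$. This row is nonzero and divisible by $p$. Hence $l\le T-\mu+1$. ∎

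## IV. Minimum-time consensus by a time-varying control protocol

This section constructs gains that attain the bound. When $nl=mT$, the determinant count has no slack, so every input must be fully used at every step.

### A. Attainable modules

Fix $T$ and put $M_t=A^{t-1}BK(T-t)A^{-t}$. The index $t$ counts steps backward from the end, and (4) becomes
$$\Phi_T(\lambda)=(I-\lambda M_1)(I-\lambda M_2)\cdots(I-\lambda M_T)A^T. \tag{5}$$
Every real matrix $M_t$ with range in $\mathcal B_t$ comes from a gain. Such a matrix is called *admissible*.

Let $\mathcal R=\mathbb R[\lambda]/(p)$. This is a finite-dimensional real algebra, and $\lambda$ is invertible in it because $p(0)=1$. For a subspace $E\subseteq\mathbb R^n$, let $\mathcal RE$ be the submodule of $\mathcal R^n$ that it generates.

**Definition 2.** For $0\le t\le T$, a submodule $W\subseteq\mathcal R^n$ is *$t$-attainable* if some admissible matrices satisfy
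$$(I-\lambda M_{t+1})\cdots(I-\lambda M_T)\,\mathcal R^n\subseteq W.$$

By Lemma 1, $T^*\le T$ if and only if the zero module is $0$-attainable. For an undirected graph, a submodule is simply a list of $l$ subspaces, one for each eigenvalue. Attainability then means that the first $T-t$ steps can steer $A^tx(T-t)$, in each mode, into the corresponding subspace.

Although this is an exact requirement, it survives small changes of the target.

**Lemma 2.** If $W$ is $t$-attainable, then so is $GW$ for every $G\in\mathcal R^{n\times n}$ sufficiently close to $I$.

*Proof.* Use downward induction on $t$. For $t=T$ we have $W=\mathcal R^n$, and the claim holds because $G$ is invertible.

Let $t<T$. Take $M=M_{t+1}$ from Definition 2 and put $H=I-\lambda M$. The module $W'=\{v:Hv\in W\}$ is $(t+1)$-attainable. Let
$$\pi:\mathcal R^n\to X=\mathcal R^n/(W+H\mathcal R^n)$$
be the quotient map. For $x\in\mathbb R^n$ we have $\pi(x)=\lambda\pi(Mx)$, so
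$$\pi(\mathcal B_{t+1})\subseteq\pi(\mathbb R^n)\subseteq\lambda\,\pi(\mathcal B_{t+1}).$$
The outer spaces have the same real dimension, so all three coincide. Thus $\pi(\mathbb R^n)$ is invariant under $\lambda$. Since it generates $X$, it follows that $\pi(\mathcal B_{t+1})=X$.

For $G$ near $I$, the real-linear map $\pi G^{-1}:\mathcal B_{t+1}\to X$ is still onto. Hence the linear equations
$$\pi(G^{-1}\tilde Mx)=\lambda^{-1}\pi(G^{-1}x),\qquad x\in\mathbb R^n,$$
have an admissible solution $\tilde M$, which can be chosen to tend to $M$ as $G\to I$.

The matrix $\tilde H=G^{-1}(I-\lambda\tilde M)$ then has its columns in $W+H\mathcal R^n$ and tends to $H$. Using a fixed real-linear right inverse of the map $(w,v)\mapsto w+Hv$ onto $W+H\mathcal R^n$, write
$$\tilde H-H=\Delta_1+H\Delta_2,$$
where the columns of $\Delta_1$ lie in $W$ and $\Delta_2\to0$. Put $G'=(I+\Delta_2)^{-1}$. For $v\in W'$,
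$$\tilde HG'v=\Delta_1G'v+Hv\in W.$$
Thus $(I-\lambda\tilde M)G'W'\subseteq GW$. By induction, $G'W'$ is $(t+1)$-attainable for $G$ near $I$, so $GW$ is $t$-attainable. ∎

Lemma 2 will be used in the following form.

**Transfer rule.** Let $W'$ be $t'$-attainable and $t<t'$. Suppose that there are matrices $G_\varepsilon\to I$, and admissible matrices depending on $\varepsilon$, with
$$(I-\lambda M_{t+1})\cdots(I-\lambda M_{t'})\,G_\varepsilon W'\subseteq W.$$
Then $W$ is $t$-attainable.

The rule fixes one small $\varepsilon>0$. The resulting gains are therefore finite, and the inclusions are exact.

The next lemma lets $k$ inputs act together, in one step, as a filter of degree $k$ on a single direction.

**Lemma 3.** Let $E\subseteq\mathbb R^n$ be a subspace with $E\cap\mathcal B_t=0$, and let $z_0,\dots,z_d\in\mathcal B_t$ be independent. Let $h_0,\dots,h_d$ be real polynomials with $h_j(0)=1$ and degrees $k_j\ge1$, where $\sum k_j\le m$. Let $f\in\mathbb R^n\setminus E$, and assume at least one of
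$$\text{(a) } f\notin E+\mathcal B_t,\qquad \text{(b) } k_0\ge2,\qquad \text{(c) } f=z_0 .$$
Then there are $G_\varepsilon\to I$ and real matrices $M_\varepsilon$ with range in $\mathcal B_t$ such that $H_\varepsilon=(I-\lambda M_\varepsilon)G_\varepsilon$ fixes $E$ pointwise and
$$H_\varepsilon z_0\in\mathcal RE+\mathcal Rh_0f,\qquad H_\varepsilon z_j\in h_j\mathcal R^n\quad(j\ge1).$$

*Proof.* Write $h_j=\sum_sh_{j,s}\lambda^s$. Choose vectors $u_{j,s}\in\mathcal B_t$, for $0\le j\le d$ and $1\le s\le k_j$, that are jointly independent for each $\varepsilon>0$ and satisfy
$$u_{j,k_j}\to z_j,\qquad u_{j,s}\to0\quad(s<k_j)$$
as $\varepsilon\to0$. This is possible because $\sum k_j\le m$. Set $u_{j,k_j+1}=0$.

If (a) fails, then $f$ is congruent modulo $E$ to a nonzero $f'\in\mathcal B_t$. In that case prescribe $u_{0,1}=\varepsilon f'$ when $k_0\ge2$, and $u_{0,1}=z_0=f$ when $k_0=1$. Prescribing one nonzero vector does not obstruct the choice of the others.

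For $j\ge1$, and also for $j=0$ if (a) fails, define
$$v_j=\sum_{s=1}^{k_j}\lambda^{s-1}u_{j,s},\qquad M_\varepsilon u_{j,s}=u_{j,s+1}-h_{j,s}u_{j,1}.$$
Then $\lambda M_\varepsilon v_j=v_j-h_ju_{j,1}$, so
$$(I-\lambda M_\varepsilon)v_j=h_ju_{j,1},\qquad \lambda^{1-k_j}v_j\to z_j. \tag{6}$$

If (a) holds, put $w_0=\varepsilon f$ and $w_s=\varepsilon h_{0,s}f+u_{0,s}$ for $1\le s\le k_0$. Define
$$v_0=\sum_{s=0}^{k_0}\lambda^sw_s,\qquad M_\varepsilon w_s=u_{0,s+1}\quad(0\le s\le k_0).$$
Then
$$(I-\lambda M_\varepsilon)v_0=\varepsilon h_0f,\qquad\lambda^{-k_0}v_0\to z_0. \tag{7}$$

In either case, the vectors on which $M_\varepsilon$ is prescribed are independent modulo $E$. So $M_\varepsilon$ extends to a real map into $\mathcal B_t$ that vanishes on $E$. Let $G_\varepsilon$ send each $z_j$ to the rescaled vector in (6) or (7). Let it fix $E$ and a fixed complement of $E+\operatorname{span}\{z_j\}$. Then $G_\varepsilon\to I$, and the claims follow from (6) and (7). ∎

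### B. The exact minimum time

**Lemma 4** (Rado [9]). Let $V_1,\dots,V_r$ be subspaces of a finite-dimensional vector space. Independent vectors $v_j\in V_j$ exist if and only if $\dim\sum_{j\in J}V_j\ge|J|$ for every $J\subseteq\{1,\dots,r\}$.

**Theorem 2.** Under Assumptions 1 and 2,
$$T^*=\max\{\lceil nl/m\rceil,\ l+\mu-1\}, \tag{8}$$
and no protocol (3) reaches consensus sooner.

*Proof.* Let $T$ be the right side of (8). By Theorem 1, it suffices to show that $0$ is $0$-attainable. Put $T_0=T-l$, so that
$$mT_0\ge(n-m)l,\qquad T_0\ge\mu-1. \tag{9}$$
The first $l$ steps will steer all modes into a subspace of dimension $n-m$, up to the perturbations of Lemma 2. The other $T_0$ steps will remove its directions one after another.

*Step 1: the first $l$ steps.* We claim that $\mathcal RE$ is $T_0$-attainable whenever $E$ is complementary to $\mathcal B_t$ for all $T_0<t\le T$.

For these $t$, every endomorphism of $\mathbb R^n/E$ is induced by an admissible $M_t$ that vanishes on $E$. For each real linear factor $1-\theta\lambda$ of $p$, use one step and induce $\theta I$.

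If $p$ has an irreducible factor $1-\alpha\lambda+\beta\lambda^2$, then $m$ is even. A direct sum of $2\times2$ companion matrices gives a real $J$ with $J^2-\alpha J+\beta I=0$. Use two steps and induce $J$ and $\alpha I-J$, noting that
$$(I-\lambda J)(I-\lambda(\alpha I-J))=(1-\alpha\lambda+\beta\lambda^2)I.$$

The product of the $l$ steps induces $p(\lambda)I=0$ on $\mathcal R^n/\mathcal RE$, which proves the claim. If $n=m$, then $T_0=0$ and $E=0$, and the theorem follows. Assume from now on that $n>m$.

*Step 2: a schedule.* Write $n-m=aT_0+b$ with $0\le b<T_0$, and put $c=m-al$. By (9), $cT_0\ge bl\ge0$. For $0\le t\le T_0$ define
$$s_t=\min\{ct,\,lt,\,bl\},\qquad C_t=alt+s_t=lD_t+g_t,$$
where $D_t$ and $g_t$ are integers and $0\le g_t<l$. Then
$$C_0=0,\qquad C_{T_0}=(n-m)l,\qquad 0\le C_t-C_{t-1}\le m.$$
Each $d_t=D_t-D_{t-1}$ equals $a$ or $a+1$, and exactly $b$ of them equal $a+1$. Two further facts are needed.

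(S1) If $g_t>0$, then $s_t$ is not a multiple of $l$. Hence $s_t=ct<bl$, $0<c<l$, and $C_t=mt>C_{t-1}$. Moreover, $d_{t'}=a+1$ for some $t'>t$.

(S2) If $g_t>0$ and $d_t=a+1$, then $l-g_t\ge2$ and $C_{t+1}-C_t\ge2$. Indeed, $1\le g_t=g_{t-1}+c-l\le c-1\le l-2$, and
$$s_{t+1}-s_t=\min\{c,\,bl-s_t\}\ge\min\{c,\,l-g_t\}\ge2.$$

Divide $(0,(n-m)l]$ into the *blocks* $((j-1)l,jl]$, and cut the blocks into *pieces* at the points $C_t$. Attach to each piece a real polynomial with constant term $1$ and degree equal to its length, so that the product over each block is $p$.

This is clearly possible when $p$ has only real roots. If $m$ is even, every cut inside a block is even by (S1), and the two ends of a block are not both odd. So at most one piece of each block has odd length, and the required real factorization exists.

*Step 3: the directions.* For $1\le t\le T_0$, choose $e_j\in\mathcal B_t$ for $D_{t-1}<j\le D_t$. If $g_t>0$, also choose $f_t\in\mathcal B_t$. There is thus one vector for each piece in $(C_{t-1},C_t]$. We require the following.

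(V1) For $t<t'\le T$, the vectors $e_1,\dots,e_{D_t}$ are independent modulo $\mathcal B_{t'}$.

(V2) If $g_t>0$ and $d_t=a$, then $e_1,\dots,e_{D_t},f_t$ are independent modulo $\mathcal B_{t+1}$.

(V3) The vectors chosen at the same index $t$ are independent.

These are finitely many Zariski-open conditions, so it suffices to satisfy each one separately. Condition (V3) involves at most $m$ vectors and can be satisfied.

In each instance of (V1) or (V2), every index supplies at most $a+1$ vectors, and at most $b$ indices supply that many. For (V2) this uses the last assertion of (S1). So any $\sigma$ indices supply at most $a\sigma+\min\{\sigma,b\}$ vectors. By Assumption 2, their subspaces span at least $\rho_{\sigma+1}-m$ dimensions in the relevant quotient. Lemma 4 therefore applies once we know that
$$\rho_{\sigma+1}-m\ge a\sigma+\min\{\sigma,b\},\qquad1\le\sigma\le T_0. \tag{10}$$

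The integers $r_j=\rho_{j+1}-\rho_j$, $1\le j\le T_0$, are nonincreasing, and by (9) their sum is $n-m$. If $r_\sigma\ge a+1$, the first $\sigma$ of them sum to at least $(a+1)\sigma$. Otherwise they sum to at least $n-m-a(T_0-\sigma)=a\sigma+b$. This proves (10).

*Step 4: removing the directions.* Put $E_t=\operatorname{span}\{e_1,\dots,e_{D_t}\}$. If $g_t>0$, let $q_t$ be the product of the polynomials attached to the pieces of block $D_t+1$ to the right of $C_t$. In that case $f_t\notin E_t$, by (V1) and (V3). Define
$$W_t=\begin{cases}\mathcal RE_t+\mathcal Rq_tf_t,&g_t>0,\\ \mathcal RE_t,&g_t=0.\end{cases}$$
By (V1) and Step 1, $W_{T_0}$ is $T_0$-attainable. Suppose that $W_t$ is $t$-attainable, with $t\ge1$. We show that $W_{t-1}$ is $(t-1)$-attainable.

If $C_t=C_{t-1}$, then $g_t=0$ by (S1). Hence $W_t=W_{t-1}$, and $M_t=0$ suffices.

Otherwise, let $h_0,\dots,h_d$ be the polynomials of the pieces in $(C_{t-1},C_t]$, from left to right. If the $j$-th of these pieces ends block $i$, put $z_j=e_i$ and $\gamma_j=1$. If it ends no block, then it is the last one, and we put $z_j=f_t$ and $\gamma_j=q_t$. When $g_{t-1}=0$, set $q_{t-1}=p$ and $f_{t-1}=z_0$. Then
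$$W_t=\mathcal RE_{t-1}+\sum_j\mathcal R\gamma_jz_j,\qquad \gamma_0h_0=q_{t-1},\qquad\gamma_jh_j=p\quad(j\ge1).$$

Apply Lemma 3 with $E=E_{t-1}$ and $f=f_{t-1}$. We have $E\cap\mathcal B_t=0$ by (V1), the $z_j$ are independent by (V3), and the degrees sum to $C_t-C_{t-1}\le m$. One of the three alternatives holds:

- If $g_{t-1}=0$, then (c) holds.
- If $g_{t-1}>0$ and $d_{t-1}=a$, then (a) holds by (V2).
- If $g_{t-1}>0$ and $d_{t-1}=a+1$, then (b) holds by (S2).

The resulting $H_\varepsilon$ fixes $E_{t-1}$, maps $\gamma_0z_0$ into $W_{t-1}$, and annihilates $\gamma_jz_j$ for $j\ge1$. So $H_\varepsilon W_t\subseteq W_{t-1}$, and the transfer rule applies.

By induction, $W_0=0$ is $0$-attainable. ∎

**Corollary 1.** For integrator chains of orders $n_1,\dots,n_m$ on a connected undirected graph, $T^*$ is given by (8). If $l\ge m$, then
$$T^*=\Big\lceil\frac{n_1+\dots+n_m}{m}\,l\Big\rceil .$$
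The best protocol that treats the chains separately takes exactly $\mu l$ steps. For $l\ge m$, this exceeds $T^*$ unless all the orders are equal.

*Proof.* Theorem 2 applies by Remark 1. Since $n\ge m+\mu-1$, the first term of (8) dominates when $l\ge m$. Theorem 2 with one input shows that chain $j$ alone takes $n_jl$ steps. If the orders differ and $l\ge m$, then $n\le m\mu-1$ gives $nl/m\le\mu l-1$. ∎

**Corollary 2.** For almost every pair $(A,B)$ with $m\le n$, the equality $T^*=\lceil nl/m\rceil$ holds on every graph satisfying Assumption 1.

*Proof.* For each finite $S$, the condition $\dim\sum_{t\in S}\mathcal B_t=\min\{n,m|S|\}$ is Zariski-open. It holds for integrator chains whose orders differ by at most one. Hence almost every pair has $A$ invertible and satisfies the condition for all $S$. Such a pair satisfies Assumption 2, with $\mu=\lceil n/m\rceil$. Finally, $nl/m\ge n/m+l-1$, so the first term of (8) dominates. ∎

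**Remark 2.** For $l=1$, formula (8) gives the classical deadbeat time $\mu$ [10]. The schedule in Step 2 is modeled on McNaughton's wrap-around rule for preemptive scheduling [11]. Steering first onto a complement of the input space, as in Step 1, is familiar from sliding-mode control.

**Remark 3.** Assumption 1 cannot simply be dropped. Each $\det(A-\lambda BK(k))$ is a real polynomial of degree at most $m$. If $p$ has $\nu$ pairs of nonreal roots, protocol (2) therefore needs $\lfloor m/2\rfloor T\ge n\nu$. For $m=1$ and $\nu>0$ this is impossible. For $n=m=3$ on the directed triangle it gives $T\ge3$, whereas (8) would give $2$.

### C. General linear agents

Without Assumption 2, the ratio $n/m$ still governs the consensus time.

**Theorem 3.** Under Assumption 1 alone,
$$\frac{nl}{m}\le T^*\le\frac{nl}{m}+(n-m)(\mu+1).$$
If $m=1$, then $T^*=nl$.

*Proof.* The lower bound is in Theorem 1.

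If $m=1$, any $n$ consecutive lines $\mathcal B_t$ form a direct sum decomposition of $\mathbb R^n$. Taking the $M_t$ to be $\theta$ times the associated projections gives $\prod(I-\lambda M_t)=(1-\theta\lambda)I$. So each of the $l$ linear factors of $p$ costs $n$ steps.

Let $m\ge2$, $\kappa=\lceil l/m\rceil$ and $T=l+(n-m)(\kappa+\mu)$. Call a subspace $E$ *transversal* if $E\cap\mathcal B_t=0$ for all $1\le t\le T$. We claim the following. If $E$ is transversal, $\dim E<n-m$ and $t+\kappa+\mu\le T$, then there is a transversal $E'\supset E$ of one more dimension such that $\mathcal RE$ is $t$-attainable whenever $\mathcal RE'$ is $(t+\kappa+\mu)$-attainable.

By Assumption 1, $p=p_1\cdots p_\kappa$ with real factors of constant term $1$, where $\deg p_1\le m$ and the other factors have degree $m$. Choose nonzero $f_s\in\mathcal B_{t+s}$ for $1\le s\le\kappa$, and put
$$U_0=\mathcal RE,\qquad U_s=\mathcal RE+\mathcal R\,p_{s+1}\cdots p_\kappa f_s.$$
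Apply Lemma 3 with $d=0$, $z_0=f_s$ and $h_0=p_s$. Use alternative (c) for $s=1$, and alternative (b) with $f=f_{s-1}$ for $s>1$. By the transfer rule, $U_0$ is $t$-attainable if $U_\kappa=\mathcal R(E+\mathbb Rf_\kappa)$ is $(t+\kappa)$-attainable.

The next $\mu$ indices move $f_\kappa$ into general position. Choose $u_s\in\mathcal B_{t+\kappa+s}$ for $1\le s\le\mu$. Put $\sigma_s=u_1+\dots+u_s$ and $\sigma_0=0$. A generic choice satisfies
$$\sigma_s\notin E+\mathbb Rf_\kappa\quad(1\le s\le\mu),\qquad \sigma_\mu\notin E+\mathcal B_{t'}\quad(1\le t'\le T).$$
The first condition can be met because $m\ge2$ and $E$ is transversal. The second can be met because $\mu$ consecutive input spaces span $\mathbb R^n$ and $\dim E+m<n$. Thus $E'=E+\mathbb R\sigma_\mu$ is transversal.

Take an admissible $M_{t+\kappa+s}$ that vanishes on $E+\mathbb R\sigma_s$ and maps $f_\kappa$ to $u_s/\varepsilon$. Then
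$$(I-\lambda M_{t+\kappa+s})(\varepsilon f_\kappa+\lambda\sigma_s)=\varepsilon f_\kappa+\lambda\sigma_{s-1}.$$
The product of these $\mu$ factors fixes $E$ and maps $\sigma_\mu+\varepsilon\lambda^{-1}f_\kappa$ into $\mathcal Rf_\kappa$. Choose $G_\varepsilon\to I$ that fixes $E$ and sends $\sigma_\mu$ to this vector. The transfer rule proves the claim.

Start from $E=0$ and $t=0$, and apply the claim $n-m$ times. This gives a transversal subspace of dimension $n-m$. Its module is $(T-l)$-attainable by Step 1 of the proof of Theorem 2, which does not use Assumption 2. Hence $T^*\le T\le nl/m+(n-m)(\mu+1)$. ∎

## V. Numerical Examples

The following examples can be checked by hand.

**Example 1.** Let each agent have a double integrator $(x,v)$ and an unrelated single integrator $w$, with $\tau=1$. The network is the four-cycle with weights $1/2$, whose distinct nonzero eigenvalues are $1$ and $2$. The double integrator alone needs four steps. For the state $(x,v,w)$, take
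$$K(0)=\frac12\begin{bmatrix}1&3&0\\0&1&1\end{bmatrix},\quad K(1)=\frac12\begin{bmatrix}1&2&0\\0&0&2\end{bmatrix},\quad K(2)=\frac12\begin{bmatrix}0&2&-1\\0&0&1\end{bmatrix}.$$
The two modes evolve as
$$\lambda=1:\quad(x,v,w)\to\Big(x+v,-\frac{x+v}2,\frac{w-v}2\Big)\to\Big(\frac{x+v}2,-\frac{x+v}2,0\Big)\to0,$$
$$\lambda=2:\quad(x,v,w)\to(x+v,\,-x-2v,\,-v)\to(-v,v,v)\to0.$$
Both axes reach consensus in three steps, as (8) predicts. In the mode $\lambda=2$, the first-order axis stores $v$ and returns it at the last step.

**Example 2.** The ten-node cycle used in [5] has $l=5$. Table I lists the times given by Corollary 1.

**Table I.** Steps to consensus on the ten-node cycle

| Orders of the chains | Best separate design | Minimum $T^*$ |
|---|---|---|
| $3$ | 15 | 15 |
| $3,1$ | 15 | 10 |
| $3,1,1,1,1$ | 15 | 7 |
| $4,4,2,2$ | 20 | 15 |
| $4,4,4,2$ | 20 | 18 |

**Example 3.** Formula (8) can fail without Assumption 2. Let $A$ exchange the first two coordinates of $\mathbb R^3$, let the inputs act on the first and third coordinates, and let $l=2$. Then $\mu=2$, $\mathcal B_1=\mathcal B_3$, and (8) would give $T^*=3$.

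Suppose that three steps suffice. The row $w=(0,1,0)$ satisfies $wM_1=wM_3=0$. By (5), the row $w(I-\lambda M_2)(I-\lambda M_3)$ is divisible by $p$. It has degree at most two and constant term $w$, so it equals $pw=pw(I-\lambda M_3)$. Cancelling $I-\lambda M_3$ gives $w(I-\lambda M_2)=pw$, which is impossible by degree. Hence $T^*\ge4$.

## VI. Conclusions

The minimum consensus time of agents formed by integrator chains has been shown to be $\max\{\lceil nl/m\rceil,\,l+\mu-1\}$ on every connected undirected graph. Memoryless gains that couple the axes attain it, and linear protocols with memory cannot improve on it. The same formula has been proved for generic linear agents and, when the number of inputs is even, for directed graphs with a spanning tree.

As in [5], the gains are common to all agents and require the exact Laplacian spectrum. The proofs give no bound on the size of the gains or of the transients. The exact time for odd $m\ge3$ on directed graphs with nonreal eigenvalues has not been determined.
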